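# A Short Proof Of Convergence For Policy Iteration With Lookahead In Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive policy iteration can fail in discounted zero-sum Markov games. Winnicki and Srikant proved that it converges exponentially fast when policies are improved with enough lookahead. We prove their theorem in a few lines: by the triangle inequality, policy evaluation never leaves a small ball around the value of the game. The proof needs no monotonicity, no telescoping sums and no estimate of a policy's value function. With discount factor $\alpha$ and $H$ steps of lookahead, it gives the rate $2\alpha^H/(1-\alpha)$ for every rollout length, which is smaller than the original rate. We also show that the same inequality yields the exact condition under which the algorithm converges on all games.

## 1 Introduction

Zero-sum Markov games are a basic model of competition in multi-agent reinforcement learning (Littman 1994), and lookahead is central to successful game-playing programs (Silver et al. 2017). This paper concerns planning in a known, finite, discounted game with simultaneous moves.

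Value iteration solves such games (Shapley 1953), but policy iteration is more delicate. The method of Hoffman and Karp (1966) solves a Markov decision process (MDP) in every round. The cheaper method of Pollatschek and Avi-Itzhak (1969), called naive policy iteration, freezes both players' policies during evaluation and need not converge (van der Wal 1978).

Winnicki and Srikant (2023a) repaired the naive method by combining $H$ steps of lookahead with $m$ steps of evaluation. Their main result, Theorem 1 of that paper, bounds the distance from the iterates $V_k$ to the value $J^*$ of the game:

$$
\|V_k-J^*\|_\infty\le\kappa^k\|V_0-J^*\|_\infty,\qquad
\kappa:=\alpha^{H-1}+(1+\alpha^m)\frac{\alpha^{H-1}}{1-\alpha}(1+\alpha). \tag{1}
$$

It concludes that $V_k\to J^*$ whenever

$$
\alpha^{H-1}+2(1+\alpha^m)\frac{\alpha^{H-1}}{1-\alpha}<1. \tag{2}
$$

We give a simpler proof of this theorem.

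### 1.1 Main Contributions

**A Proof By One Invariant Ball.** The first evaluation step lands in a ball around $J^*$ that later steps cannot leave. This proves (1) for all finite and infinite $m$ at once, with $2\alpha^H/(1-\alpha)$ in place of $\kappa$. Appendix A contains the whole argument.

**The Exact Amount Of Lookahead.** Iterating the same inequality gives the best possible one-iteration factor for each $(\alpha,m,H)$. When this factor is at least one, we construct a game on which the algorithm fails. The short proof does not depend on this supplement.

## 2 Related Works

**Policy iteration for games.** Bertsekas (2021) gives a different convergent modification of the naive method. Badger, Huang and Petrik (2025) show that the line search of Filar and Tolwinski (1991) can fail, and they obtain convergence by monitoring the Bellman residual. Those results concern other algorithms. The only earlier proof of (1) that we know is in Appendix A of Winnicki and Srikant (2023a). It adapts their argument for MDPs (Winnicki and Srikant 2023b). Efroni et al. (2019) had earlier studied the single-player iteration using monotonicity.

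**Error bounds for lookahead policies.** In an MDP, a policy that is greedy for an $\varepsilon$-accurate value estimate loses at most $2\alpha\varepsilon/(1-\alpha)$ (Singh and Yee 1994, Bertsekas and Tsitsiklis 1996). Bertsekas (2022, Section 2.2) derives such bounds from contraction, and Chang and Marcus (2001) bound the error of receding-horizon policies in games.

The classical contraction argument is the closest ancestor of our proof, and it already covers $m=\infty$. Our observation is that its triangle inequality can be applied to an arbitrary vector instead of the policy's value function, and then controls the entire rollout. Invariant balls are themselves a standard device in fixed-point theory.

**Counterexamples.** Van der Wal (1978) showed that the naive method can fail. The examples in Appendix B borrow the idea of a costly self-loop from the standard two-state tightness example for the greedy-policy bound (Bertsekas and Tsitsiklis 1996). We arrange for the two players to repeat that mistake forever, at any prescribed lookahead depth below the threshold.

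## 3 Model

The state space $\mathcal S$ is finite. At state $s$, the maximizer and the minimizer simultaneously choose actions $u$ and $v$ from finite sets $\mathcal U(s)$ and $\mathcal V(s)$. The minimizer pays the maximizer $g(s,u,v)\in[0,1]$, and the next state has distribution $P(\cdot\mid s,u,v)$. Payments are discounted by $\alpha\in(0,1)$.

A policy $(\mu,\nu)$ specifies distributions $\mu(s)\in\Delta(\mathcal U(s))$ and $\nu(s)\in\Delta(\mathcal V(s))$ at each state. Its vector of expected discounted payments is $J^{\mu,\nu}$. The value $J^*$ is this vector for a Nash equilibrium policy. From now on, $\|\cdot\|$ denotes the maximum norm.

## 4 Preliminaries

For $V\in\mathbb R^{\mathcal S}$, form the matrices

$$
A_{V,s}(u,v)=g(s,u,v)+\alpha\sum_{s'}P(s'\mid s,u,v)V(s').
$$

The evaluation operator and the Bellman operator are

$$
T_{\mu,\nu}V(s)=\mu(s)^\top A_{V,s}\,\nu(s),\qquad
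TV(s)=\max_{p\in\Delta(\mathcal U(s))}\ \min_{q\in\Delta(\mathcal V(s))}p^\top A_{V,s}\,q .
$$

A policy is *greedy* for $V$ if, at each state, $\mu(s)$ attains the maximum and $\nu(s)$ attains the minimum against $\mu(s)$. In particular, a greedy policy satisfies $T_{\mu,\nu}V=TV$.

Corresponding entries of $A_{X,s}$ and $A_{Y,s}$ differ by at most $\alpha\|X-Y\|$. Averages, minima and maxima preserve this bound, so

$$
\|T_{\mu,\nu}X-T_{\mu,\nu}Y\|\le\alpha\|X-Y\|,\qquad \|TX-TY\|\le\alpha\|X-Y\|. \tag{3}
$$

The only result we import is Shapley's (1953) theorem that the value $J^*$ exists and is the unique fixed point of $T$. As usual, $\alpha^\infty=0$, and $T_{\mu,\nu}^\infty X$ means $\lim_j T_{\mu,\nu}^jX=J^{\mu,\nu}$.

### 4.1 Motivation

Let $(\mu,\nu)$ be greedy for $W$, and write $F=T_{\mu,\nu}$. The task is to bound the distance from $F^mW$ to $J^*$, although $F$ need not fix $J^*$. The original proof follows the chain

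$$
F^mW\ \longrightarrow\ J^{\mu,\nu}\ \longrightarrow\ W\ \longrightarrow\ J^*.
$$

For the middle link, it bounds the residual $TW-W$, propagates that bound using monotonicity and the behavior of $F$ under constant shifts, and takes limits of two telescoping sums. The classical greedy-policy bound would shorten this route, but a finite rollout would still need a separate comparison with $J^{\mu,\nu}$. We instead measure the distance to $J^*$ throughout the rollout, which removes the intermediate estimates.

## 5 Convergence Of Generalized Policy Iteration

We analyze the algorithm of Winnicki and Srikant (2023a) without modification.

> **Algorithm 1 (Generalized Policy Iteration With Lookahead).**
> Input: $V_0\in\mathbb R^{\mathcal S}$, an integer $H\ge1$, and $m\in\{1,2,\dots,\infty\}$.
> For $k=0,1,\dots$:
> 1. Choose $(\mu_{k+1},\nu_{k+1})$ greedy for $T^{H-1}V_k$.
> 2. Set $V_{k+1}=T_{\mu_{k+1},\nu_{k+1}}^m\,T^{H-1}V_k$.

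If one also allows $m=0$, then $V_{k+1}=T^{H-1}V_k$, and (1) is immediate from (3).

### 5.1 Main Result

**Assumption 1.** $\dfrac{2\alpha^H}{1-\alpha}<1$.

**Theorem 1.** *For all inputs and all choices of greedy policies, Algorithm 1 satisfies*

$$
\|V_k-J^*\|\le\Big(\frac{2\alpha^H}{1-\alpha}\Big)^k\|V_0-J^*\|\le\kappa^k\|V_0-J^*\|.
$$

*Hence $V_k\to J^*$ exponentially fast under Assumption 1, and in particular under (2).* ⋄

The proof is in Appendix A.

**Remark 1 (Implications Of Theorem 1).**

- The theorem contains both conclusions of the original, with a smaller rate and a weaker assumption.
- The rate does not involve $m$, so the rollout length may change between iterations.
- The proof works for contractions of any complete metric space. It uses no order or linear structure.

**Proof Idea.** The maps $F$ and $T$ are contractions that agree at $W=T^{H-1}V_k$. If $W$ is within $\varepsilon$ of $J^*$, it follows that $F$ sends a point at distance $d$ from $J^*$ to a point at distance at most $\alpha d+2\alpha\varepsilon$. The ball whose radius solves $r=\alpha r+2\alpha\varepsilon$ therefore traps the rollout.

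## 6 The Exact Amount Of Lookahead

The short proof loses nothing when $m=\infty$. For finite $m$, keeping track of the position inside the ball gives the exact factor

$$
\rho:=\frac{\alpha^{H-1}}{1-\alpha}\Big(2\alpha-(1+\alpha)\alpha^m\Big).
$$

**Theorem 2.** *Fix $\alpha\in(0,1)$, $H\ge1$ and $1\le m\le\infty$.*

*(a) Every run of Algorithm 1 satisfies $\|V_{k+1}-J^*\|\le\rho\|V_k-J^*\|$.*

*(b) Some game has a run with $\|V_1-J^*\|=\rho\|V_0-J^*\|>0$.*

*(c) If $\rho\ge1$, some game has a run with $\|V_k-J^*\|=\|V_0-J^*\|>0$ for all $k$. If $\rho>1$, the game and $V_0$ can be chosen so that this holds however ties are broken.* ⋄

The proof is in Appendix B.

**Remark 2 (Implications Of Theorem 2).** All runs on all games converge to $J^*$ if and only if $\rho<1$. At $m=1$ we recover the value iteration factor $\alpha^H$. At $m=\infty$, Assumption 1 is necessary as well as sufficient. For naive policy iteration ($H=1$, $m=\infty$), the condition is $\alpha<1/3$. Sufficiency in this last case goes back to the convergence criterion of Pollatschek and Avi-Itzhak (1969).

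## 7 Conclusions

Convergence of policy iteration with lookahead follows from the fact that the evaluation operator and the Bellman operator are contractions that agree where the rollout starts. The resulting inequality proves the main theorem of Winnicki and Srikant and determines how much lookahead is needed in the worst case. We have not treated their function approximation and learning algorithms. Finding exact thresholds for those is a natural next question.

## Appendix A: Proof Of Theorem 1

Fix $k$, and put $W=T^{H-1}V_k$, $F=T_{\mu_{k+1},\nu_{k+1}}$ and $\varepsilon=\|W-J^*\|$. Since $FW=TW$ and $TJ^*=J^*$, (3) gives $\|FW-J^*\|\le\alpha\varepsilon$. Hence, for every $X$,

$$
\|FX-J^*\|\ \le\ \|FX-FW\|+\alpha\varepsilon\ \le\ \alpha\|X-W\|+\alpha\varepsilon\ \le\ \alpha\|X-J^*\|+2\alpha\varepsilon. \tag{4}
$$

So $F$ maps the closed ball with center $J^*$ and radius $r=2\alpha\varepsilon/(1-\alpha)$ into itself. The ball contains $FW$, so it contains $V_{k+1}=F^mW$ for every $1\le m\le\infty$. As $\varepsilon\le\alpha^{H-1}\|V_k-J^*\|$ by (3), we obtain

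$$
\|V_{k+1}-J^*\|\le\frac{2\alpha^H}{1-\alpha}\|V_k-J^*\|,
$$

and the first inequality of the theorem follows by induction on $k$.

To compare with the original statement, drop $\alpha^m$ from the definition of $\kappa$. This gives $\kappa\ge 2\alpha^{H-1}/(1-\alpha)>2\alpha^H/(1-\alpha)$. Since $1+\alpha<2$, condition (2) implies $\kappa<1$, and hence Assumption 1. ∎

## Appendix B: Proof Of Theorem 2

**Upper bound.** In the notation of Appendix A, (4) says that

$$
\|FX-J^*\|-r\le\alpha\big(\|X-J^*\|-r\big).
$$

Applying this $m-1$ times, starting at $X=FW$, gives

$$
\|F^mW-J^*\|\le r+\alpha^{m-1}(\alpha\varepsilon-r)=\frac{2\alpha-(1+\alpha)\alpha^m}{1-\alpha}\,\varepsilon\le\rho\|V_k-J^*\|.
$$

The case $m=\infty$ was proved in Appendix A. This proves (a).

**Setup for the examples.** Take $\lambda=\rho$ for (b) and $\lambda=1$ for (c), so that $0<\lambda\le\rho$. Define $c>0$ by

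$$
c\,\frac{1-\alpha^m}{1-\alpha}-\alpha^{m+H-1}=\lambda .
$$

The left side increases with $c$ and equals $\rho$ at $c=2\alpha^H$. Thus $c\le2\alpha^H$, with strict inequality if $\lambda<\rho$. The numbers

$$
t_j=\alpha^{j+H-1}-c\,\frac{1-\alpha^j}{1-\alpha}
$$

satisfy $t_{j+1}=\alpha t_j-c$ and decrease from $t_0=\alpha^{H-1}$ to $t_m=-\lambda$. Consequently, if $W(s)=\pm\alpha^{H-1}$ and the evaluated policy stays at $s$ with reward $\mp c$, then

$$
F^jW(s)=\pm t_j,\qquad\text{and so}\qquad F^mW(s)=\mp\lambda. \tag{5}
$$

Both games below have rewards in $[-c,c]$ and satisfy $T0=0$, so $J^*=0$. To put the rewards in $[0,1]$, replace $g$ by $(g+c)/(2c)$ and every value vector $V$ by $\big(V+\frac{c}{1-\alpha}\mathbf 1\big)/(2c)$. This preserves greedy policies, carries runs to runs, and divides all distances by $2c$.

**The case $H=1$.** There are two states, and each player has two actions. At either state $s$, let $s'$ be the other state.

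- The first row stays at $s$ with reward $-c$, whichever column is played.
- The second row and first column stay at $s$ with reward $c$.
- The second row and second column move to $s'$ with reward $0$.

Thus

$$
A_{V,s}=\begin{pmatrix}\alpha V(s)-c&\alpha V(s)-c\\ \alpha V(s)+c&\alpha V(s')\end{pmatrix}.
$$

At $V=0$, the lower right entry is a saddle point, so $T0=0$. At $V_0=(1,-1)$, the two matrices are

$$
\begin{pmatrix}\alpha-c&\alpha-c\\ \alpha+c&-\alpha\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-\alpha-c&-\alpha-c\\ c-\alpha&\alpha\end{pmatrix}.
$$

Since $c\le2\alpha$, the upper right entry of the first and the lower left entry of the second are saddle points. This policy stays at the first state with reward $-c$ and at the second with reward $c$. If $c<2\alpha$, every greedy policy does so.

By (5), $V_1=-\lambda V_0$, which proves (b). When $\lambda=1$, symmetry between the states gives $V_k=(-1)^kV_0$, which proves (c).

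**The case $H\ge2$.** Put $n=H-1$, and let the states be the integers modulo $2n$. Every state $i$ has a *step* to $i+1$ with reward $0$. The maximizer alone controls state $0$, and the minimizer alone controls state $n$. These two states each have two further moves:

- *jump* to the other of the two states, with reward $0$;
- *stay*, with reward $-c$ at state $0$ and reward $c$ at state $n$.

Clearly $T0=0$. Suppose that the current iterate $V$ satisfies

$$
V(0)=-1,\qquad V(n)=1,\qquad \|V\|=1, \tag{6}
$$

and let $W=T^nV$. By (3), $\|T^jV\|\le\alpha^j$ for all $j$. The jump from $n$ gives $TV(n)\le-\alpha$, so $TV(n)=-\alpha$.

Moves from $1,\dots,n-1$ are forced, so $T^{n-1}X(1)=\alpha^{n-1}X(n)$ for every $X$. Taking $X=V$ and $X=TV$ gives

$$
W(0)\ge\alpha\,T^{n-1}V(1)=\alpha^n,\qquad W(1)=\alpha^{n-1}\,TV(n)=-\alpha^n .
$$

Since $\|W\|\le\alpha^n$, we have $W(0)=\alpha^n$. Exchanging the players gives $W(n)=-\alpha^n$ and $W(n+1)=\alpha^n$.

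Now compute a greedy policy for $W$. At state $0$, stepping and jumping are each worth $-\alpha^H$, while staying is worth $\alpha^H-c\ge-\alpha^H$. Staying is therefore greedy at $0$, and by symmetry at $n$. It is the only greedy choice if $c<2\alpha^H$.

By (5), the next iterate $V^+=F^mW$ has $V^+(0)=-\lambda$ and $V^+(n)=\lambda$. With $\lambda=\rho$, this and (a) prove (b).

With $\lambda=1$, we have $|t_j|\le1$ for $0\le j\le m$. At each state $i\notin\{0,n\}$, we have $F^{j+1}W(i)=\alpha F^jW(i+1)$. Induction on $j$, followed by a limit if $m=\infty$, gives $\|V^+\|\le1$. So $V^+$ again satisfies (6). Starting from any $V_0$ satisfying (6), we obtain $\|V_k-J^*\|=1$ for all $k$, which proves (c). ∎
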